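\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{asp}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Seeking Nash Equilibrium in Large Random Quadratic Games Under Delayed Information Exchange Without Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Best-response dynamics in a quadratic game withstand every delay schedule only if the game is diagonally dominant up to scaling. This paper shows that much less is needed when the delays are not tailored to the game. The best-response matrix of $n$ agents is modeled as a deterministic part, with absolute row and column sums at most $\mu$, plus independent symmetric entries with Gaussian-dominated moments, of scale at most $\eps$ each and at most $\sigma$ per row in root-sum-square. If $\mu+\sigma<1$, then under any stationary delay process that is bounded by $T$ and independent of the game, the strategies converge exponentially to the Nash equilibrium except with probability $\mathrm{poly}(n,T)e^{-c/\eps^2}$. If the deterministic entries are also at most $\eps$, the estimation-based algorithm of Jiang, Yan, Yue and Wu has such a guarantee on every connected graph, uniformly in the delay, for learning rates up to any fixed fraction of the stability limit of its estimator. For i.i.d.\ centered Gaussian couplings, $\sigma=1$ is the exact threshold of best response for every pattern of constant delays with subexponential spread. Finally, for random couplings $\pm\sigma/\sqrt n$ with $\sigma<1$, and independent uniform link delays added to a sufficiently long common delay, convergence is lost at the spread $\exp\{n(\sigma^{-2}-1+\log\sigma^2)+o(n)\}$.
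\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uadratic} games are the basic model of interacting selfish agents, and best response is the simplest rule by which such agents can seek a Nash equilibrium (NE). In a network, an agent responds to old information: messages are relayed, packets are lost, and rivals may hold back their recent decisions. It is therefore important to know which games can still be solved by best response.

Existing guarantees are mainly of two kinds. The first kind adapts the algorithm, either by shrinking a step size as the delay bound grows \cite{Cenedese,Adibi} or by running several undelayed copies of a learning rule \cite{Esposito}. The second kind restricts the game to be diagonally dominant, as in \cite{Frihauf,Ye}, or dominant after scaling \cite{Wang}. Under diagonal dominance, Jiang, Yan, Yue and Wu \cite{Jiang} recently studied best responses to estimates formed from $\tau$-step-delay information. They gave explicit learning-rate bounds for $\tau=1$ and, for $\tau\ge2$, a matrix inequality of order $6n^2$ whose feasibility was left open. They also asked about convergence speed, packet dropout and asynchronous updates.

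Diagonal dominance is severe in a large game. If all $n$ agents interact with comparable strength, it limits each best-response coefficient to order $1/n$. It also appears unavoidable. By the theorem of Chazan and Miranker \cite{Chazan,Bertsekas}, best response with coefficient matrix $M$ converges under all delay schedules if and only if $\rho(|M|)<1$, which is diagonal dominance up to scaling.

The harmful schedule in that theorem, however, is constructed from the signs of $M$. Network latencies, and the disclosure delays that motivate \cite{Jiang}, are not chosen in this way. One can model the lack of coordination by randomizing the schedule \cite{Strikwerda}. Here we leave the structure of the delays arbitrary and ask about a typical game, a viewpoint that is familiar in the study of undelayed learning \cite{Galla,Heinrich}. Without delay, May's criterion \cite{May} allows independent centered coefficients of order $1/\sqrt n$. Jirsa and Ding \cite{Jirsa} asked whether this criterion survives delays and argued, for a continuous-time model, that it does. When all links share one delay, the question reduces to the eigenvalues of $M$. For link-dependent or time-varying delays there is no such reduction, and we know of no earlier proof that covers arbitrary patterns.

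This paper answers the question for best-response dynamics and finds the scale of delays at which the answer changes. Its contributions are as follows.
\begin{itemize}
\item For games with many small independent symmetric couplings (Assumption~\ref{as}), the absolute sum of these couplings in the dominance condition can be replaced by their root-sum-square. This holds with high probability under any stationary delay process that is independent of the game and not exponentially long (Theorem~\ref{t1}). In a dense game the admissible couplings grow from order $1/n$ to order $1/\sqrt n$.
\item If all individual couplings are small, the same condition gives convergence of the algorithm of \cite{Jiang} with high probability, on every connected graph and for every delay. The matrix inequality is replaced by an explicit bound on the learning rate (Theorem~\ref{t2}).
\item For i.i.d.\ centered Gaussian couplings, May's threshold is exact for every pattern of constant delays with spread $e^{o(n)}$. Above the threshold, every fixed pattern gives divergence with high probability, whatever its spread (Theorem~\ref{t3}).
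\item Below the threshold, May's criterion fails at exponentially large spreads. For random-sign couplings and independent uniform link delays added to a long common delay, the critical exponent is determined exactly (Theorem~\ref{t4}).
\end{itemize}

The main outside tool is a moment bound of Han \cite{Han} for undelayed random matrices. We extend it to matrices with a mean by the compression argument of Bandeira and van Handel \cite{BvH}. The observation that delays cannot increase the relevant moments is an instance of the majorant idea of Hardy and Littlewood \cite{HL}. The divergence proof in Theorem~\ref{t3} borrows the treatment of small singular values from \cite{TaoVu}. The exponent in Theorem~\ref{t4} is the known large deviation rate for the spectral radius of a complex Gaussian matrix; see \cite{Han,HanLDP} for this rate and its extensions.

Section II describes the games and the dynamics. Section III contains the theorems and their proofs, and Section IV concludes.

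Notations: $\I$ is the identity, $\one$ is the all-one vector, $\mathbf e_i$ is a standard basis vector, and $\ii$ is the imaginary unit. For a matrix $A$, we write $\rho(A)$, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral radius, the spectral norm, the Frobenius norm and the largest absolute row sum. The entrywise modulus is $|A|$ and the entrywise product is $\circ$. We put $\log^+x=\max\{0,\log x\}$. The set $\mathcal W_k(i,j)$ consists of the walks $p=(p_0,\ldots,p_k)$ on $\{1,\ldots,n\}$ with $p_0=i$, $p_k=j$ and $p_{m-1}\ne p_m$, and $A_p=\prod_{m=1}^kA_{p_{m-1}p_m}$. Positive constants $c,C$ may change from line to line.

\section{Problem Formulation}
\subsection{Static Quadratic Game}
There are $n\ge2$ agents. Agent $i$ chooses $s_i\in\mathbb R$ to maximize
\[
J_i(\s)=\tfrac12\s^\top A_i\s+\mathbf b_i^\top\s ,
\]
where $A_i=[a^i_{jk}]$ is symmetric and $a^i_{ii}<0$. The best response of agent $i$ is $\sum_jM_{ij}s_j+c_i$, where $M_{ii}=0$, $M_{ij}=-a^i_{ij}/a^i_{ii}$ for $j\ne i$, and $c_i=-[\mathbf b_i]_i/a^i_{ii}$. Thus $\s^*$ is a NE if and only if $\s^*=M\s^*+\mathbf c$. The standing assumption in \cite{Jiang} is $\|M\|_\infty<1$. We use the following model instead.

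\begin{asp}\label{as}
$M=\bar M+X$, where both terms have zero diagonal. The matrix $\bar M$ is deterministic, and all row and column sums of $|\bar M|$ are at most $\mu\ge0$. The entries of $X$ are independent and symmetrically distributed, and for all $i,j$ and $m\ge1$,
\[
\E X_{ij}^{2m}\le(2m-1)!!\,\sigma_{ij}^{2m},\quad
\sum\nolimits_j\sigma_{ij}^2\le\sigma^2,\quad 0\le\sigma_{ij}\le\eps ,
\]
where $\sigma,\eps>0$.
\end{asp}

For instance, $X_{ij}=\pm\sigma_{ij}$ may have prescribed magnitudes and fair random signs. Two homogeneous cases with $\bar M=0$ and $\eps=\sigma/\sqrt n$ are used for the sharp results. In a \emph{Gaussian game} the off-diagonal entries of $M$ are i.i.d.\ $N(0,\sigma^2/n)$. In a \emph{sign game} they are i.i.d.\ uniform on $\{\pm\sigma/\sqrt n\}$. In both cases $\rho(|M|)$ is of order $\sigma\sqrt n$.

\subsection{Delayed Best-Response Seeking Dynamics}
In the first model, each agent responds to averages of the last $T$ strategies of the others:
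\begin{equation}\label{dyn}
s_i(t)=\sum_{j\ne i}M_{ij}\sum_{u=1}^Th_{ij}(t,u)s_j(t-u)+c_i,\quad t\ge1 .
\end{equation}
Here $h_{ij}(t,u)\ge0$, $\sum_uh_{ij}(t,u)=1$, and $\s(1-T),\ldots,\s(0)$ are arbitrary. A lost packet or a skipped update increases the age of the information in use. Hence \eqref{dyn} covers relaying, packet dropout and asynchronous updates, provided that ages are at most $T$. A special case is that of constant integer delays $\tau_{ij}\ge1$:
\begin{equation}\label{const}
s_i(t)=\sum\nolimits_{j\ne i}M_{ij}s_j(t-\tau_{ij})+c_i .
\end{equation}
The \emph{spread} of these delays is $1+\max\tau_{ij}-\min\tau_{ij}$.

The second model is the algorithm of \cite{Jiang}. The agents communicate on a connected undirected graph with adjacency entries $\alpha_{ij}\in\{0,1\}$, degrees $d_i$ and Laplacian $\mathcal L$. For a delay $\tau\ge1$ and a learning rate $\xi>0$,
\begin{equation}\label{alg}
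\begin{aligned}
s_i(t+1)&=\sum\nolimits_jM_{ij}\hat s_{ij}(t)+c_i,\\
\hat s_{ij}(t)&=\hat s_{ij}(t-1)+\xi\alpha_{ij}(s_j-\hat s_{ij})(t-\tau)\\
&\quad+\xi\sum\nolimits_l\alpha_{il}(\hat s_{lj}-\hat s_{ij})(t-\tau).
\end{aligned}
\end{equation}

\begin{defi}
The dynamics \emph{converge} if the game has a unique NE $\s^*$ and $\s(t)\to\s^*$ exponentially from every initial condition. They \emph{diverge} if some trajectory is unbounded.
\end{defi}

For \eqref{const}, put
\begin{equation}\label{char}
K(z)=[M_{ij}z^{\tau_{ij}}],\qquad f(z)=\det(\I-K(z)).
\end{equation}
The zeros of $f$ correspond to the modes $z^{-t}$. Thus \eqref{const} converges if $f$ has no zero in $|z|\le1$, and diverges if $f$ has a zero in $|z|<1$.

\section{Convergence Analysis of the Seeking Dynamics}
\subsection{A Moment Bound That Is Insensitive to Delays}

\begin{lem}[{Han \cite[Theorem 1.7]{Han}}]\label{han}
Let $Y$ be an $N\times N$ matrix with independent symmetrically distributed entries. Suppose that $v_{ij}=\E|Y_{ij}|^2\le b$, $\sum_jv_{ij}\le v$, and $\E|Y_{ij}|^{2m}\le(2m-1)!!\,v_{ij}^m$ for all $m$. Then
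\[
\E\|Y^k\|_F^2\le N\prod\nolimits_{t=0}^{k-1}(v+2tb).
\]
If the entries are rotation invariant in $\mathbb C$ and $\E|Y_{ij}|^{2m}\le m!\,v_{ij}^m$, then $2tb$ may be replaced by $tb$.
\end{lem}

Delays attach coefficients to the walks in the expansion of $M^k$. The absolute values in the next lemma make it insensitive to these coefficients.

\begin{lem}\label{walk}
Under Assumption~\ref{as}, for every $i$ and $k\ge1$,
\begin{equation}\label{wb}
\sum_j\sum_{p,p'\in\mathcal W_k(i,j)}|\E M_pM_{p'}|
\le\big(\mu+\sqrt{\sigma^2+k\eps^2}\big)^{2k}.
\end{equation}
\end{lem}

{\it Proof}. A doubly substochastic matrix is dominated entrywise by a doubly stochastic one. By Birkhoff's theorem, therefore, $|\bar M|\le\mu\bar U$ entrywise for a convex combination $\bar U$ of permutation matrices. Let $\tilde X$ have independent $N(0,\sigma_{ij}^2)$ entries, and put $\tilde M=\mu\bar U+\tilde X$. The binomial formula gives $|\E M_{ij}^m|\le\E\tilde M_{ij}^m$ for all $m$. By independence, the left side of \eqref{wb} is at most $\E\|\mathbf e_i^\top\tilde M^k\|^2$.

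We claim that, for permutation matrices $U_0,\ldots,U_m$,
\begin{equation}\label{word}
\E\|\mathbf e_i^\top U_0\tilde XU_1\cdots\tilde XU_m\|^2\le(\sigma^2+m\eps^2)^m .
\end{equation}
Given this, expanding $\tilde M^k$ and applying Minkowski's inequality bounds $(\E\|\mathbf e_i^\top\tilde M^k\|^2)^{1/2}$ by $\sum_m\binom km\mu^{k-m}(\sigma^2+k\eps^2)^{m/2}$, which proves \eqref{wb}.

In \eqref{word} we may assume $m\ge1$ and $U_0=U_m=\I$. Define $\pi_t$ by $\mathbf e_v^\top U_t=\mathbf e_{\pi_t(v)}^\top$. The left side of \eqref{word} is the sum of
\[
\E\prod\nolimits_{t=1}^m\tilde X_{\pi_{t-1}(v_{t-1}),v_t}\tilde X_{\pi_{t-1}(v'_{t-1}),v'_t}
\]
over sequences $v,v'$ with $v_0=v_0'=i$ and $v_m=v_m'$. Call positions $t-1$ and $t$ of a sequence the tail and the head of its $t$th factor. Apply Wick's formula and fix a pairing of the $2m$ factors. Identify the two initial positions, the two final positions, and, for each pair, the two tails and the two heads. Let $F+1$ be the number of resulting classes. Since the $\pi_t$ are bijections, in a nonzero term the index at one position determines all indices in its class.

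Read the factors along $v$ and then along $v'$. Each of the $F$ noninitial classes is first entered by a factor whose tail lies in an earlier class. These $F$ factors lie in different pairs, because their heads lie in different classes. Their column indices $y_1,\ldots,y_F$ determine the term, and the row index $x_l$ of the $l$th one is a function of $y_1,\ldots,y_{l-1}$. The term is at most $\eps^{2(m-F)}\prod_l\sigma_{x_ly_l}^2$. Summing over $y_F,\ldots,y_1$ in this order, the pairing contributes at most
\[
\eps^{2(m-F)}\sigma^{2F}\le\eps^{2m}N^F,\qquad N=\lceil\sigma^2/\eps^2\rceil .
\]
For an $N\times N$ matrix $Y$ of independent standard real Gaussians, the same expansion shows that the sum of $N^F$ over all pairings equals $\E\|\mathbf e_1^\top Y^m\|^2$. By Lemma~\ref{han} this is at most $\prod_{t<m}(N+2t)\le(N-1+m)^m$. Since $\eps^2(N-1)\le\sigma^2$, \eqref{word} follows. $\hfill\Box$

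\subsection{Convergence Under Time-Varying Delays}

\begin{thm}\label{t1}
Let Assumption~\ref{as} hold with $\mu+\sigma<r<1$. Put $\delta=r-\mu-\sigma$ and suppose that $k=\lfloor\delta^2/(4\eps^2)\rfloor\ge1$. Let the weights $(h_{ij}(t,u))_{i,j,u}$ in \eqref{dyn} form a stationary process in $t$ that is independent of $M$. Then, with probability at least
\[
1-3n^2k^2T^3e^{-\delta k},
\]
the game has a unique NE $\s^*$ and every trajectory of \eqref{dyn} satisfies $\|\s(t)-\s^*\|=O(r^{t/T})$ as $t\to\infty$.
\end{thm}

{\it Proof}. Put $q=r-\delta/2$. The right side of \eqref{wb} is at most $q^{2k}$, and $(q/r)^{2k}\le e^{-\delta k}$. First, $\PP(\rho(M)\ge1)\le\E\|M^k\|_F^2\le nq^{2k}$. Outside this event $\s^*$ exists and is unique, and $\mathbf x=\s-\s^*$ satisfies \eqref{dyn} with $\mathbf c=0$.

For $t>kT$, substituting the recursion into itself gives
\[
x_i(t)=\sum_j\sum_{u=k}^{kT}\Phi_{ij}(t,u)x_j(t-u),
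\]
where $\Phi_{ij}(t,u)=\sum_{p\in\mathcal W_k(i,j)}M_p\,h_p(t,u)$ and
\[
h_p(t,u)=\sum_{u_1+\cdots+u_k=u}\ \prod_{m=1}^kh_{p_{m-1}p_m}\Big(t-\sum_{l<m}u_l,\,u_m\Big).
\]
Each $h_p(t,\cdot)$ is a probability vector independent of $M$, so $0\le\sum_uh_p(t,u)h_{p'}(t,u)\le1$. Lemma~\ref{walk} then gives $\E\sum_{j,u}\Phi_{ij}(t,u)^2\le q^{2k}$.

Divide time into the blocks $\mathcal B_b=\{(b-1)kT+1,\ldots,bkT\}$. Put $E_b=\max_{t\in\mathcal B_b}\|\mathbf x(t)\|_\infty$ and, for $b\ge2$,
\[
Z_b=\max_{i,\ t\in\mathcal B_b}\sum\nolimits_{j,u}|\Phi_{ij}(t,u)| .
\]
The sum and the maximum each have at most $nkT$ terms. By the Cauchy--Schwarz inequality, $\E Z_b^2\le(nkT)^2q^{2k}$.

Split $\mathcal B_b$ into $T$ intervals of length $k$. All lags in the expansion lie between $k$ and $kT$, so induction over these intervals gives $E_b\le\max\{Z_b,Z_b^T\}E_{b-1}$. Consequently
\[
E_b\le r^ke^{W_b-1}E_{b-1},\qquad W_b=T\log^+(eZ_b/r^k).
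\]
The sequence $(W_b)_{b\ge2}$ is nonnegative and stationary. Since $\log^+x\le x^2/(2e)$, we have $\E W_2\le\frac e2n^2k^2T^3e^{-\delta k}$. By the maximal ergodic inequality, outside an event of probability at most $\E W_2$ we have $\sum_{b=2}^{B+1}W_b\le B$ for all $B\ge1$. Then $E_{B+1}\le r^{kB}E_1$ for all $B$ and all initial conditions. Adding the two exceptional probabilities completes the proof. $\hfill\Box$

\begin{rmk}
For a Gaussian or sign game with $\sigma<1$, the failure probability is exponentially small in $n$ whenever $T=e^{o(n)}$, and $r$ may be any fixed number in $(\sigma,1)$. The delays may be deterministic constants, or arbitrarily correlated across links and time. The factor $1/T$ in the rate cannot be improved, as the common delay $T$ shows. The exceptional set of games depends on the delays, so there is no conflict with \cite{Chazan}.
\end{rmk}

\subsection{Convergence of the Estimation-Based Algorithm}
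The estimates in \eqref{alg} have infinite memory and may overshoot, so Theorem~\ref{t1} does not apply to them. Let $B_j=\diag(\alpha_{1j},\ldots,\alpha_{nj})$ and $P_j=\mathcal L+B_j$, and define
\[
\Lambda=\max_j\|P_j\|\le2\max_id_i+1,\qquad
\xi^*=\frac2\Lambda\sin\frac{\pi}{4\tau-2}.
\]
Levin and May \cite{Levin} proved that, for real $x$, the polynomial $1-z+xz^\tau$ has no zero in $|z|\le1$ if and only if $0<x<2\sin\frac\pi{4\tau-2}$. Hence for $\xi\ge\xi^*$ the estimator is not asymptotically stable even when $M=0$.

\begin{thm}\label{t2}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let Assumption~\ref{as} hold with $\mu+\sigma\le1-\delta$ and $\max_{i,j}|\bar M_{ij}|\le\eps$. Fix any connected graph, any $\tau\ge1$ and any $0<\xi\le(1-\delta)\xi^*$. Then \eqref{alg} converges with probability at least $1-Cn^8e^{-c/\eps^2}$.
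\end{thm}

{\it Proof}. By enlarging $C$, we may assume that $\eps$ is smaller than any given constant depending on $\delta$.

\emph{Step 1: reduction to the unit circle.}
Join any vertex $i$ by a path to a neighbor of $j$. The Cauchy--Schwarz inequality along this path gives $x_i^2\le n\,\mathbf x^\top P_j\mathbf x$ for all real $\mathbf x$. Thus the eigenvalues of $P_j$ lie in $[n^{-2},\Lambda]$. By the result of Levin and May, the vector
\[
G_j(z)=\xi z^\tau\big((1-z)\I+\xi z^\tau P_j\big)^{-1}B_j\one
\]
is analytic on $|z|\le1$. Let $G$ have columns $G_j$ and, in this proof, put $K=M\circ G$. A mode $z^{-t}$ of the homogeneous system with $0<|z|\le1$ satisfies $\hat s_{ij}=G_{ij}(z)s_j$ and $\s=zK(z)\s$. Also $K(1)=M$, because $P_j\one=B_j\one$.

It therefore suffices to show that $\|K(z)^k\|_F<1$ on $|z|=1$ for some $k$. Indeed, the maximum principle then excludes all such modes and makes $\I-M$ invertible, and $s_j=\hat s_{ij}=s_j^*$ is a constant solution of \eqref{alg}.

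By conjugation we may take $z=e^{-\ii\omega}$ with $\omega\in[0,\pi]$. Then $G_j=(w\I+P_j)^{-1}B_j\one$, where
\[
w=\frac{1-z}{\xi z^\tau}=\ii|w|e^{\ii\vartheta},\quad
|w|=\frac2\xi\sin\frac\omega2,\quad \vartheta=(\tau-\tfrac12)\omega .
\]
Let $\ell=\Lambda\xi^*/\xi$, which is the value of $|w|$ at $\vartheta=\pi/2$. We have $1\le d_j\le\Lambda\le(1-\delta)\ell$. Since $|w|$ is increasing and concave in $\omega$,
\begin{equation}\label{ang}
|w|\le\ell\quad\Longrightarrow\quad\vartheta\le\pi|w|/(2\ell).
\end{equation}
It follows that
\begin{equation}\label{res}
|w+\lambda|\ge\delta|w|/2\qquad\text{for all }\lambda\in[0,\Lambda].
\end{equation}
If $|w|\ge(1-\delta/2)\ell$, this follows from the triangle inequality. Otherwise \eqref{ang} gives $\operatorname{Im}w=|w|\cos\vartheta\ge|w|\sin(\pi\delta/4)\ge\delta|w|/2$.

\emph{Step 2: low frequencies.}
Put $\eta=\delta^4/36$ and suppose that $0<|w|\le\eta\ell$. Let $w_0=\ii|w|$ and
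\[
G_j^0=(w_0\I+P_j)^{-1}P_j\one=\int_0^\infty e^{-w_0t}e^{-tP_j}B_j\one\,dt .
\]
The vector $e^{-tP_j}B_j\one$ is nonnegative and has integral $\one$, so $|G^0_{ij}|\le1$. The inequality $\lambda^2/(|w|^2+\lambda^2)\le\lambda/(2|w|)$ gives
\[
\|G_j^0\|^2\le\one^\top P_j\one/(2|w|)=d_j/(2|w|).
\]
Moreover, $G_j-G_j^0=(w_0-w)(w\I+P_j)^{-1}G_j^0$ and $|w_0-w|\le\vartheta|w|$. By \eqref{ang} and \eqref{res},
\[
\|G_j-G_j^0\|\le\frac{2\vartheta}\delta\sqrt{\frac{\ell}{2|w|}}\le\frac{3\sqrt\eta}\delta=\frac\delta2 .
\]
Hence $|G_{ij}|\le1+\delta/2$. This also holds at $w=0$.

\emph{Step 3: high frequencies.}
Suppose that $|w|\ge\eta\ell$, and put $C_1=2/(\delta\eta)$ and $R=(w\I+\mathcal L)^{-1}$. By \eqref{res}, $\|R\|\le C_1/\ell$ and $\|G_j\|\le C_1\sqrt{d_j}/\ell\le C_1$. We have $G_j=RB_j(\one-G_j)$ and $\|B_j(\one-G_j)\|\le(1+C_1)\sqrt\ell$. Therefore
\[
\sum_j|G_{ij}|^2\le(1+C_1)^2\ell\sum_{j,l}\alpha_{lj}|R_{il}|^2\le(1+C_1)^2C_1^2 .
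\]
So all rows and columns of $G$ have Euclidean norm at most $C_2=C_1(1+C_1)$.

\emph{Step 4: a fixed frequency.}
Let $\Gamma_{ij}=|G_{ij}|+\delta/4$. Then $M\circ\Gamma$ satisfies Assumption~\ref{as} with $\eps'=(C_2+2)\eps$ and $\mu'+\sigma'\le1-\delta/4$. At low frequencies this follows from $\Gamma_{ij}\le1+3\delta/4$. At high frequencies, Step 3 and the Cauchy--Schwarz inequality allow $\mu'=C_2\sqrt\eps+\delta\mu/4$ and $\sigma'=C_2\eps+\delta\sigma/4$, and $\eps$ is small.

Take $k=\lfloor(\delta/(8\eps'))^2\rfloor$, $\beta=(1-\delta/8)^{2k}$ and $H(\omega)=K(e^{-\ii\omega})^k$. Suppose that $D$ bounds all $|dG_{ij}/d\omega|$. For each walk $p$ of length $k$ we then have $|G_p|\le\Gamma_p$ and $|dG_p/d\omega|\le(4kD/\delta)\Gamma_p$. Lemma~\ref{walk} applied to $M\circ\Gamma$ yields
\begin{equation}\label{HH}
\E\|H\|_F^2\le n\beta,\qquad\E\|H'\|_F^2\le(4kD/\delta)^2n\beta .
\end{equation}

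\emph{Step 5: all frequencies.}
The frequencies with $|w|\le2n/\delta$ form an interval $[0,\omega_0]$ with $\omega_0\le\pi n\xi/\delta$. Since $\tau\xi\le\pi$, on this interval $|dw/d\omega|\le\tau|w|+1/\xi\le Cn/\xi$. Inequality \eqref{res} also implies $|w+\lambda|\ge\delta\lambda/3$, so $\|(w\I+P_j)^{-1}\|\le3n^2/\delta$. We may thus take $D=Cn^6/\xi$. By \eqref{HH},
\begin{align*}
\E\max_{[0,\omega_0]}\|H\|_F^2&\le\E\|H(0)\|_F^2+2\int_0^{\omega_0}\!\E\|H\|_F\|H'\|_F\,d\omega\\
&\le Cn^8k\beta\le Cn^8e^{-c/\eps^2}.
\end{align*}
Markov's inequality handles this interval. For $|w|\ge2n/\delta$, \eqref{res} gives $\|G\|_F\le1$, so $\|K\|_F\le\max_{i,j}|M_{ij}|$. By the moment assumption, this maximum is less than $1$ except with probability at most $2n^2e^{-1/(8\eps^2)}$. $\hfill\Box$

\begin{rmk}
The limit $\xi^*$ is of order $1/(\tau\max_id_i)$, in line with the inverse dependence on $\tau$ seen in the simulations of \cite{Jiang}. For $\tau=1$ it exceeds the bound $1/(1+\max_id_i)$ proved there. Theorem~\ref{t2} is informative when $\eps^{-2}$ is large compared with $\log n$, so it also covers sparse games.
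\end{rmk}

\subsection{The Exact Coupling Threshold Under Constant Delays}
Define
\[
\psi(\sigma)=\sigma^{-2}-1+\log\sigma^2 ,
\]
which is positive for $\sigma\ne1$.

\begin{thm}\label{t3}
Fix arbitrary integer delays $\tau_{ij}\ge1$ with spread at most $S$.
\begin{itemize}
\item[(i)] For a Gaussian or sign game with $\sigma<1$, the dynamics \eqref{const} converge with probability at least $1-\frac{n^2S}{2\sigma^2}e^{-n\psi(\sigma)/2}$.
\item[(ii)] For a Gaussian game with $\sigma>1$, the dynamics \eqref{const} diverge with probability at least $1-C/n$, where $C$ depends only on $\sigma$.
\end{itemize}
\end{thm}

Part (i) follows quickly from Lemma~\ref{han}. Part (ii) needs an estimate that is uniform in the phases created by the delays.

\begin{lem}\label{logdet}
For a Gaussian game with $\sigma>1$ and deterministic real $\theta_{ij}$, let $B=\I-[M_{ij}e^{\ii\theta_{ij}}]$. There are $C$ and $n_0$, depending only on $\sigma$, such that for $n\ge n_0$,
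\[
\E\log|\det B|\ge n\psi(\sigma)/4,\qquad\Var\log|\det B|\le Cn .
\]
\end{lem}

{\it Proof}. \emph{Step 1: the variance.}
Let $V$ be a complex affine function of a real Gaussian vector, with $\E|V|^2=1$. Its real or imaginary part is normal with second moment at least $1/2$, and such a law has a uniformly bounded density on $[-1/4,1/4]$. Hence
\begin{equation}\label{anti}
\PP(|V|\le t)\le Ct,\qquad\E\log^2|V|\le C .
\end{equation}
The determinant of $B$ is a nonzero polynomial in the entries of $M$, so $B$ is almost surely invertible. Let $\varsigma_1\le\cdots\le\varsigma_n$ be its singular values. We use the following identity \cite[Lemma A.4]{TaoVu}. For a matrix of full row rank, the sum of the inverse squared singular values equals $\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from row $i$ to the span of the other rows.

For $B$ we have $\Delta_i=|\sum_jB_{ij}\nu_j|$, with a unit vector $\nu$ determined by the other rows. The conditional second moment of $\Delta_i$ is $|\nu_i|^2+\sigma^2(1-|\nu_i|^2)/n\ge1/n$. Thus \eqref{anti} and a union bound give
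\begin{equation}\label{smin}
\PP(\varsigma_1\le t)\le Cn^2t .
\end{equation}
In particular, $\log|\det B|$ is square integrable. Since $\det B$ is affine in each row, \eqref{anti} bounds the conditional variance of $\log|\det B|$, given the other rows, by $C$. The Efron--Stein inequality proves the variance bound.

\emph{Step 2: regularization.}
Let $3\le m\le n/2$ and delete $m$ rows of $B$. In the remaining matrix, $\Delta_i$ is the norm of the projection of row $i$ onto an independent complex subspace of dimension $m+1$. Conditionally, this projection is a Gaussian vector in $\mathbb R^{2n}$. Its covariance eigenvalues $\lambda_l$ are at most $\sigma^2/n$. They sum to at least $m\sigma^2/n$, since only the diagonal entry of the row is deterministic. Whatever the mean of the vector, for $t>0$,
\[
\E e^{-t\Delta_i^2}\le\E\prod\nolimits_l(1+2t\lambda_l)^{-1/2}\le(1+2t\sigma^2/n)^{-m/2}.
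\]
Integrating over $t$ gives $\E\Delta_i^{-2}\le3n/m$. By interlacing, the $m$ smallest singular values of the remaining matrix are at most $\varsigma_{2m}$. The identity above now yields $\E\varsigma_{2m}^{-2}\le3n^2/m^2$.

For $0<\eta\le1$ put $\Psi(B)=\frac12\log\det(BB^*+\eta^2\I)$. Using \eqref{smin} for the five smallest singular values and Jensen's inequality for the others, we obtain
\begin{align}
\E[\Psi(B)-\log|\det B|]&\le C\log n+\sum_{m\ge3}\log\Big(1+\frac{3\eta^2n^2}{m^2}\Big)\nonumber\\
&\le C\log n+6\eta n .\label{reg}
\end{align}
The last step uses $\int_0^\infty\log(1+a^2/x^2)\,dx=\pi a$.

\emph{Step 3: removal of the phases.}
Let $Y$ be an independent matrix of i.i.d.\ circular complex Gaussians with variance $\sigma^2/n$, and let $Y_0$ be $Y$ with its diagonal set to zero. The matrix $N=B^*(BB^*+\eta^2\I)^{-1}$ has norm at most $1/(2\eta)$ for every $B$, and $d\Psi=\operatorname{Re}\tr(N\,dB)$. Hence
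\[
|\E\Psi(\I-Y)-\E\Psi(\I-Y_0)|\le\sigma\sqrt n/(2\eta).
\]
The entries of $\I-B$ and $Y_0$ have the same absolute second moments. They differ only in the expected squares, which have modulus $\sigma^2/n$ for the former and vanish for the latter. The second Wirtinger derivative is $\partial^2\Psi/\partial B_{ij}^2=-N_{ji}^2/2$. Gaussian integration by parts along $B_t=\I-\sqrt t(\I-B)-\sqrt{1-t}\,Y_0$ therefore gives
\[
\Big|\frac d{dt}\E\Psi(B_t)\Big|\le\frac{\sigma^2}{2n}\E\|N(B_t)\|_F^2\le\frac{\sigma^2}{8\eta^2}.
\]
Finally, $Y$ and $e^{\ii\phi}Y$ have the same law. Averaging over $\phi$,
\[
\E\Psi(\I-Y)\ge\E\log|\det(\I-Y)|=\E\sum\nolimits_l\log^+|\lambda_l(Y)| .
\]
By the circular law \cite{Ginibre,TaoVu}, the eigenvalue distribution of $Y$ tends to the uniform law on the disk of radius $\sigma$. The last expression is thus at least
\[
n\int_1^\sigma\frac{2x\log x}{\sigma^2}\,dx-o(n)=\frac{n\psi(\sigma)}2-o(n).
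\]
Combining these bounds with \eqref{reg} for $\eta=\min\{1,\psi(\sigma)/48\}$ proves the lemma. $\hfill\Box$

{\it Proof of Theorem~\ref{t3}}. (i) Let $K$ be as in \eqref{char}, and let $\tau_p$ be the total delay along a walk $p$. The polynomial $K(z)^k=\sum_uH_uz^u$ has at most $kS$ nonzero coefficients. Hence $\|K(z)^k\|_F^2\le kS\sum_u\|H_u\|_F^2$ for $|z|\le1$. If this bound is less than $1$, then \eqref{const} converges. By Markov's inequality, the failure probability is at most
\begin{equation}\label{fail}
kS\sum_{i,j}\sum_{p,p'\in\mathcal W_k(i,j)}\E[M_pM_{p'}]\,1_{\{\tau_p=\tau_{p'}\}} .
\end{equation}
All the expectations are nonnegative. Dropping the indicators and applying Lemma~\ref{han} bounds \eqref{fail} by $kSn\prod_{t<k}\sigma^2(1+2t/n)$. Take $k=\lceil k_*\rceil$ with $k_*=n(\sigma^{-2}-1)/2$, so that $k\le n/(2\sigma^2)$. The function $\log(\sigma^2(1+2t/n))$ is increasing and nonpositive on $[0,k_*]$. The logarithm of the product is therefore at most the integral of this function over $[0,k_*]$, which is $-n\psi(\sigma)/2$.

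(ii) Let $\mathcal M=\frac1{2\pi}\int_0^{2\pi}\log|f(e^{\ii\omega})|\,d\omega$. Lemma~\ref{logdet} applies at each $\omega$, so $\E\mathcal M\ge n\psi(\sigma)/4$ and $\Var\mathcal M\le Cn$ for $n\ge n_0$. By Chebyshev's inequality, $\PP(\mathcal M\le0)\le C/n$. Since $f(0)=1$, Jensen's formula shows that $f$ has a zero in $|z|<1$ whenever $\mathcal M>0$. $\hfill\Box$

\begin{example}
Take $n=100$ and $M_{ij}=\pm0.05$, so that $\sigma=1/2$. Every such game has $\rho(|M|)=4.95$, and by \cite{Chazan} some delay schedule prevents its convergence. Now fix any constant delays with spread at most $10^{20}$. Since $\psi(1/2)=3-\log4$, Theorem~\ref{t3}(i) shows that \eqref{const} converges for all but a fraction $2\times10^{-11}$ of these games.
\end{example}

\subsection{The Critical Spread of the Delays}
An exponential restriction on the spread is necessary. A spread $S$ exposes the game to about $S$ different phase patterns, and each has a probability of about $e^{-n\psi(\sigma)}$ of being harmful. The next theorem makes this precise.

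\begin{thm}\label{t4}
Fix $\sigma\in(0,1)$ and let $n^{-1}\log S\to\gamma\in[0,\infty)$ as $n\to\infty$. Let $\tau_{ij}=\tau_0+u_{ij}$, where the $u_{ij}$ are i.i.d.\ uniform on $\{0,\ldots,S-1\}$ and independent of the game.
\begin{itemize}
\item[(i)] If $\gamma<\psi(\sigma)$, then for a sign game and any $\tau_0\ge1$, the dynamics \eqref{const} converge with probability tending to $1$.
\item[(ii)] If $\gamma>\psi(\sigma)$ and $\tau_0\ge n^2S$, then \eqref{const} diverges with probability tending to $1$, uniformly over all choices of signs in $M_{ij}=\pm\sigma/\sqrt n$.
\end{itemize}
\end{thm}

A large eigenvalue at one frequency does not by itself imply divergence. We first prove a deterministic test that does.

\begin{lem}\label{trace}
Let $K_0(z)=[M_{ij}z^{u_{ij}}]$ with integers $0\le u_{ij}<S$, and let $k\ge1$ and $\tau_0\ge2kS$. If $f(z)=\det(\I-z^{\tau_0}K_0(z))$ has no zero in $|z|<1$, then for all $|\zeta|=1$,
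\[
|\tr K_0(\zeta)^k|\le3kn\log(1+\|M\|_\infty).
\]
\end{lem}

{\it Proof}. Put $b=n\log(1+\|M\|_\infty)$ and $L=kS$. The function $\log f$ is analytic in $|z|<1$, has real part at most $b$, and has the Taylor expansion $-\sum_{m\ge1}z^{m\tau_0}\tr K_0(z)^m/m$. For $0<\varrho<1$, the function $\phi(\omega)=b-\log|f(\varrho e^{\ii\omega})|$ is therefore nonnegative with mean $b$. Its Fourier coefficients vanish at all $l$ with $0<|l|<\tau_0$.

Let $D_N(\omega)=\sum_{l=0}^{N-1}(\zeta e^{-\ii\omega})^l$. For $N\le2L$, the mean of $\phi|D_N|^2$ is $Nb$. The product $D_{2L}\overline{D_L}$ contains only powers $(\zeta e^{-\ii\omega})^l$ with $-L<l<2L$, and those with $0\le l\le L$ have coefficient $L$. Since $\tau_0\ge2L$, only the term $m=k$ of the Taylor expansion has exponents in $(k\tau_0-L,k\tau_0+2L)$. Hence
\[
\frac1{2\pi}\int_0^{2\pi}\!\phi\,e^{-\ii k\tau_0\omega}D_{2L}\overline{D_L}\,d\omega=\frac{L\varrho^{k\tau_0}}{2k}\tr K_0(\varrho\zeta)^k .
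\]
By the Cauchy--Schwarz inequality with weight $\phi$, the left side has modulus at most $\sqrt2Lb$. Let $\varrho\to1$. $\hfill\Box$

{\it Proof of Theorem~\ref{t4}}. Let $\Theta=[M_{ij}e^{\ii\theta_{ij}}]$, where the phases $\theta=(\theta_{ij})_{i\ne j}$ are independent and uniform. The law of $\Theta$ does not depend on the signs of $M$. By the second part of Lemma~\ref{han},
\begin{equation}\label{st}
\E\rho(\Theta)^{2m}\le\E\|\Theta^m\|_F^2\le n\Pi_m,\quad\Pi_m=\prod_{t<m}\sigma^2\Big(1+\frac tn\Big).
\end{equation}
For $k_0=\lfloor n(\sigma^{-2}-1)\rfloor$, comparison with an integral gives $\Pi_{k_0}=e^{-n\psi(\sigma)+O(1)}$.

(i) Average \eqref{fail} over the delays, with $k=k_0$. The pairs of walks that use each edge equally often have total weight $\E\|\Theta^k\|_F^2$. Every other pair has $\PP(\tau_p=\tau_{p'})\le1/S$. The failure probability is thus at most
\[
k_0n\Big(S\,\Pi_{k_0}+\prod\nolimits_{t<k_0}\sigma^2(1+2t/n)\Big).
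\]
The first term is exponentially small because $\gamma<\psi(\sigma)$. The logarithm of the product is $\frac n{2\sigma^2}\int_{\sigma^2}^{2-\sigma^2}\log x\,dx+O(1)$, and this integral is negative by strict concavity.

(ii) Fix $x>1$ so close to $1$ that
\begin{equation}\label{xx}
\psi(\sigma)+2(x\sigma^{-2}-1)\log x<\gamma .
\end{equation}
Put $k=\lfloor n(x\sigma^{-2}-1)\rfloor$, $k_1=\lfloor n(x^2\sigma^{-2}-1)\rfloor$ and $F(\theta)=\tr\Theta^k$. For large $n$ we have $\tau_0\ge2kS$, and the bound in Lemma~\ref{trace} is less than $n^3$. Writing $u=(u_{ij})$, it suffices to find, with probability tending to $1$, a frequency $\omega$ with $|F(\omega u)|>n^3$.

\emph{Step 1: a lower bound for the second moment.}
By orthogonality, $\E|F|^2=(\sigma^2/n)^k\sum_{\mathcal H}N(\mathcal H)^2$. Here $\mathcal H$ ranges over directed multigraphs without loops, and $N(\mathcal H)$ counts the sequences $(p_1,\ldots,p_k)$ whose cyclic edges form $\mathcal H$. Call a sequence \emph{simple} if its $k$ cyclic edges are distinct and none is a loop.

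Fix visit numbers $\mathbf m=(m_1,\ldots,m_n)$ with sum $k$. Let $\pi_{\mathbf m}$ be the fraction of simple sequences among the $k!/\prod_vm_v!$ sequences with these visit numbers. At most $k!/\prod_v(m_v!)^2$ digraphs without repeated edges have in- and out-degrees $\mathbf m$, because each arises from $\prod_v(m_v!)^2$ of the $k!$ matchings of labeled outgoing and incoming half-edges. By the Cauchy--Schwarz inequality, these digraphs contribute at least $\pi_{\mathbf m}^2k!$ to $\sum N(\mathcal H)^2$. There are $\binom{n+k-1}k$ choices of $\mathbf m$. Hence
\[
\E|F|^2\ge\bar\pi^2\,\Pi_k ,
\]
where $\bar\pi$ is the average of $\pi_{\mathbf m}$ over these choices.

Draw a probability vector $\mathbf q$ uniformly from the simplex, and then draw $p_1,\ldots,p_k$ independently from $\mathbf q$. This makes $\mathbf m$ uniform, so $\bar\pi$ is the probability that the sequence is simple. With probability at least $1-n(1-n^{-0.9})^{n-1}\to1$, all $q_v\le n^{-0.9}$. At each draw, forbid the vertices already visited at least $\sqrt n$ times and those that would create a loop or a repeated edge. At the last draw, apply this rule to the closing edge too. As long as the rule has been obeyed, only $O(\sqrt n)$ vertices are forbidden. Thus $\bar\pi\ge\frac12(1-O(n^{-0.4}))^k=e^{-o(n)}$.

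\emph{Step 2: large values that survive perturbation.}
Put $\eta=1/(4kn^2)$ and $Q(\theta)=\min|F(\theta+\Delta)|$, where the minimum is over $\max_{i,j}|\Delta_{ij}|\le\eta$. By Parseval's identity, $\|\partial^\nu F\|_{L^2}\le k^{|\nu|}\|F\|_{L^2}$ for every multi-index $\nu$. Taylor's formula then bounds the $L^2$ norm of $|F|-Q$ by $(e^{n^2k\eta}-1)\|F\|_{L^2}\le\frac12\|F\|_{L^2}$. By Step 1, $\E Q^2\ge e^{-o(n)}\Pi_k$.

On the other hand, $Q\le n\rho(\Theta)^k$, so \eqref{st} gives $\E Q^{2m/k}\le e^{o(n)}\Pi_m$ for $m\in\{k_0,k_1\}$. In particular,
\[
\E[Q^2;Q\le n^3]\le n^6\,\E Q^{2k_0/k}\le e^{o(n)}\Pi_{k_0}.
\]
This is negligible compared with $\E Q^2$, since $\Pi_k\ge e^{cn}\Pi_{k_0}$. Let $p_*=\PP(Q>n^3)$. H\"older's inequality gives
\[
e^{-o(n)}\Pi_k\le\E[Q^2;Q>n^3]\le e^{o(n)}\Pi_{k_1}^{k/k_1}p_*^{1-k/k_1}.
\]
We have $\Pi_{k_1}\le\Pi_kx^{2(k_1-k)}$, and $1-k/k_1$ is bounded away from zero. Therefore $p_*\ge e^{-o(n)}\Pi_kx^{-2k}$. Together with $\Pi_k\ge\Pi_{k_0}$ and \eqref{xx}, this yields $p_*S\ge e^{cn}$.

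\emph{Step 3: pairwise independent frequencies.}
Let $D=n^9$. We choose a set $\mathcal F$ of residues modulo $S$ such that
\begin{equation}\label{dio}
al+a'l'\not\equiv0\pmod S
\end{equation}
for distinct $l,l'\in\mathcal F$ and all integers $(a,a')\ne(0,0)$ with $|a|,|a'|\le D$. A congruence $al\equiv y$ with $0<|a|\le D$ has at most $D$ solutions $l$. Greedy selection therefore gives $|\mathcal F|\ge S/(6D^3)-1$.

Let $\Delta^l_{ij}$, $l\in\mathcal F$, be independent auxiliary variables with density proportional to $\cos^{2D}(y/2)$ on $[-\pi,\pi]$, and put $\theta^l=2\pi lu/S+\Delta^l$. For $l\ne l'$, consider the Fourier coefficient of the law of $(\theta^l_{ij},\theta^{l'}_{ij})$ at $(a,a')\ne(0,0)$. If $\max\{|a|,|a'|\}>D$, it vanishes because the auxiliary density is a trigonometric polynomial of degree $D$. Otherwise it vanishes by \eqref{dio}. Different links are independent, so the arrays $\theta^l$ are exactly uniform and pairwise independent.

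By Chebyshev's inequality, some $l\in\mathcal F$ has $Q(\theta^l)>n^3$, except with probability at most $1/(p_*|\mathcal F|)\to0$. Moreover,
\[
\PP(|\Delta^l_{ij}|>\eta)\le(2D+1)e^{-D\eta^2/4}\le e^{-cn^3}.
\]
There are at most $n^2S=e^{O(n)}$ auxiliary variables, so all of them have modulus at most $\eta$ with probability tending to $1$. On these two events, $|F(2\pi lu/S)|\ge Q(\theta^l)>n^3$. By Lemma~\ref{trace}, $f$ has a zero in $|z|<1$. $\hfill\Box$

\begin{rmk}
By averaging, Theorem~\ref{t4}(ii) provides deterministic delays of spread $e^{n\psi(\sigma)+o(n)}$ under which almost all sign games diverge. By Theorem~\ref{t3}(i), no such delays exist with spread below $e^{n\psi(\sigma)/2-o(n)}$. Thus the critical exponent is exact for the random patterns of Theorem~\ref{t4}, but for the worst fixed pattern it is determined here only within a factor of two.
\end{rmk}

\section{Conclusion}
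Diagonal dominance protects best response against delays that are chosen with knowledge of the game. For games with many small independent symmetric couplings, and delays that are independent of the game and not exponentially long, a root-sum-square condition on those couplings is enough with high probability. This was shown for stationary delays, including bounded packet dropout and asynchrony, and for the estimation-based algorithm of \cite{Jiang}. The coupling threshold was shown to be exact for Gaussian games with constant delays. The critical spread was found for sign games with uniform link delays added to a long common delay.

Several questions remain open. The converse in Theorem~\ref{t3} has not been proved for non-Gaussian couplings or for \eqref{alg}, and the condition $\mu+\sigma<1$ is not claimed to be sharp when both terms are positive. It would also be useful to remove the common delay from Theorem~\ref{t4}(ii), and to treat correlated pairs $(M_{ij},M_{ji})$, constrained strategies and nonquadratic payoffs.

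\end{document}
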